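# R-LEARNING AND DIFFERENTIAL Q-LEARNING CONVERGE WITHOUT LOCAL CLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

R-learning, the original average-reward counterpart of Q-learning, has lacked a convergence proof since its introduction in 1993. The closely related Differential Q-learning has one, but only with local clocks: step sizes indexed by visit counts, so that all state–action pairs learn at the same asymptotic rate. In this paper, we determine when these algorithms converge with an ordinary global step size. Let $\eta_t$ be the nonincreasing ratio of the reward-rate step size to the value step size. We prove that both algorithms converge almost surely in every weakly communicating Markov decision process, under any adaptive update schedule with persistent coverage, if the limit of $\eta_t$ is below a positive threshold that depends on the process and the coverage. We then show that every positive limit fails on some two-action problem. Hence, with $\varepsilon$-greedy behavior and standard step-size conditions, either algorithm converges on all communicating problems if and only if $\eta_t\to0$. The proof rests on a descent property suggested by a recent analysis of the absolute Bellman error: unevenly scheduled updates remove the Bellman errors that would push the reward-rate estimate in the wrong direction.

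## 1 INTRODUCTION

An average-reward learner estimates a table of action values together with a scalar reward rate. R-learning (Schwartz 1993) and Differential Q-learning (Wan, Naik & Sutton 2021) update both from the same temporal-difference (TD) error. They differ in one respect: R-learning changes the reward rate only after greedy actions.

The theory of these algorithms is much less complete than that of discounted Q-learning. To our knowledge, R-learning has no convergence theorem. Differential Q-learning is known to converge when local clocks equalize the learning rates of all pairs (Wan, Naik & Sutton 2021; Wan, Yu & Sutton 2024). With equal rates, an error in the reward rate shifts every action value by the same amount. With unequal rates, it distorts the differences between values, and the distortion feeds back into the reward rate. This feedback can cause divergence even in prediction (Antrobius & Zhang 2026).

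Our starting point is a result of Sharifnassab & Sutton (2026). They show that every expected one-state update of discounted tabular TD descends $BE_1=\sum_s d_\pi(s)|\delta(s)|$, where $\delta$ is the Bellman error and $d_\pi$ is the stationary distribution. Without discounting, their calculation still shows that $BE_1$ cannot increase. In addition, $\sum_s d_\pi(s)\delta(s)$ now equals $u$, the true reward rate minus its estimate. Therefore, for $u\ne0$,

$$BE_1=|u|+2\sum_{s:\;u\,\delta(s)<0}d_\pi(s)\,|\delta(s)|. \tag{1}$$

Value updates do not change $u$. What they descend, at whatever rates they are made, is the mass of the Bellman errors that have the *wrong sign*. Once that mass is gone, every positively weighted sum of Bellman errors moves the reward rate in the right direction.

Identity (1) is unavailable in control, where the greedy policy changes and may have several recurrent classes. We replace it by a one-sided error that needs no stationary distribution, and prove that it strictly decreases under arbitrary time-varying update rates that are bounded away from zero (Theorem 1).

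Our main result follows from this descent. R-learning and Differential Q-learning converge almost surely without local clocks, provided that the ratio $\eta_t$ of the two step sizes is eventually small (Theorem 2). The behavior may depend on the current estimates in any way that maintains coverage. We do not assume bounded iterates, a unique optimal policy, or a state that is recurrent under all policies.

The restriction on the ratio is necessary. For every positive limit of $\eta_t$, both algorithms fail on some problem, along their own $\varepsilon$-greedy trajectories (Theorem 3). Together, the two theorems give an exact condition for convergence on all problems (Corollary 2).

## 2 BACKGROUND AND NOTATION

We consider a finite Markov decision process (MDP) with state space $\mathcal S$ and $n$ state–action pairs $i=(s,a)$. Pair $i$ leads to state $s'$ with probability $p(s'|i)$ and yields a bounded random reward with mean $r_i$. The MDP is *weakly communicating*: the states of some set $\mathcal S_0$ can all reach one another under suitable policies, and every other state is transient under every stationary policy. It is *communicating* if $\mathcal S_0=\mathcal S$.

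We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the all-ones vector, $\odot$ for the componentwise product, and $x^{\pm}=\max(\pm x,0)$. Vector inequalities are componentwise. For action values $q\in\mathbb R^n$ and a reward-rate estimate $\bar r$, define

$$(Tq)_i\stackrel{\text{def}}{=}r_i+\sum_{s'}p(s'|i)\max_a q_{(s',a)},\qquad \delta_{q,\bar r}\stackrel{\text{def}}{=}Tq-q-\bar r\mathbf 1. \tag{2}$$

The optimal reward rate $g_*$ does not depend on the initial state, and the solution set $\mathcal Q=\{q:\delta_{q,g_*}=0\}$ is nonempty (Puterman 1994, Chapters 8–9). Its elements may differ by more than a constant. We measure error by

$$u\stackrel{\text{def}}{=}g_*-\bar r,\qquad \rho(q)\stackrel{\text{def}}{=}\min_{q^*\in\mathcal Q}\|q-q^*\|,\qquad\text{so that}\quad \|\delta_{q,\bar r}\|\le2\rho(q)+|u|. \tag{3}$$

**Sampled updates.** At step $t$, a pair $I_t$, a step size $\alpha_t\in(0,1]$, and a flag $\chi_t\in\{0,1\}$ are chosen using the past. A reward $R_{t+1}$ and successor $S'_t$ are then drawn from the MDP at $I_t$, and

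$$\begin{aligned}\hat\delta_t&=R_{t+1}-\bar R_t+\max_aQ_t(S'_t,a)-Q_t(I_t),\\ Q_{t+1}(I_t)&=Q_t(I_t)+\alpha_t\hat\delta_t,\qquad \bar R_{t+1}=\bar R_t+\eta_t\chi_t\alpha_t\hat\delta_t.\end{aligned} \tag{4}$$

Other entries of $Q_t$ are unchanged. *Differential Q-learning* has $\chi_t=1$. *R-learning* has $\chi_t=1$ exactly when the selected action is greedy for $Q_t$. Note that this test is made before the update.

We say that a run **converges** if $\bar R_t\to g_*$ and $\rho(Q_t)\to0$. All deterministic greedy policies are then optimal after finitely many steps. Indeed, there are finitely many such policies, and one that is greedy for $q$ has reward rate at least $g_*-\|\delta_{q,g_*}\|$ from every state.

**Mean updates.** Fix $\mu\in(0,1]$. A *schedule* is a measurable function $m:[0,\infty)\to[\mu,1]^n$. For small step sizes, the action values follow $\dot q=m(\tau)\odot\delta_{q,\bar r}$, where $\tau$ is accumulated step size and $m_i(\tau)$ is the update rate of pair $i$. Differential equations and inequalities are understood to hold almost everywhere.

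We repeatedly use one elementary fact. At almost every time, the derivative of a maximum of finitely many locally Lipschitz functions equals the derivative of *each* function that attains the maximum.

## 3 DESCENT OF A ONE-SIDED BELLMAN ERROR

In this section the reward-rate estimate is fixed. Call $F:\mathbb R^n\to\mathbb R^n$ a *Bellman-type map* if it is monotone and $F(q+a\mathbf 1)=Fq+a\mathbf 1$ for all scalars $a$. The map $q\mapsto Tq-\bar r\mathbf 1$ is an example. Every such map satisfies

$$\min_j(q-z)_j\le(Fq-Fz)_i\le\max_j(q-z)_j. \tag{5}$$

Write $\delta_q=Fq-q$. A *flow* of $F$ is a solution of $\dot q=m\odot\delta_q$ for some schedule $m$.

**Lemma 1** (Comparison and signs)**.** *Let $z$ be a flow with schedule $m$.*

*(a) If $\dot q=m\odot(\delta_q+a(\tau)\mathbf 1)$, then*

$$\frac{d}{d\tau}\max_i(q-z)_i\le\max(a,\mu a),\qquad \frac{d}{d\tau}\min_i(q-z)_i\ge\min(a,\mu a).$$

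*(b) If $\delta_{z(0)}\ge0$, then $\delta_{z(\tau)}\ge0$ for all $\tau$.*

*Proof.* At a coordinate $i$ that maximizes $q-z$, (5) gives $(\delta_q-\delta_z)_i\le0$, so $\dot q_i-\dot z_i\le m_ia$. The minimum is symmetric, which proves (a).

For (b), let $N(\tau)=\|\delta_{z(\tau)}^-\|$. Every coordinate of $\dot z$ is at least $-N$. By (5), so is every coordinate of the derivative of $Fz$. If $N>0$ and $(\delta_z)_i=-N$, then $\dot z_i\le0$, so $(\delta_z)_i$ has derivative at least $-N$. Thus $\dot N\le N$. Since $N(0)=0$, Gronwall's inequality gives $N\equiv0$. □

We define the *one-sided error* as the amount by which $q$ must be lowered to leave no negative Bellman error:

$$E_F(q)\stackrel{\text{def}}{=}\inf\{\|q-z\|:\ z\le q,\ \delta_z\ge0\}. \tag{6}$$

The infimum is attained when it is finite, and it is zero exactly when $\delta_q\ge0$.

**Theorem 1** (Strict Descent without Discounting)**.** *Along every flow of a Bellman-type map, $E_F$ is nonincreasing. If $0<E_F(q(0))<\infty$, then $E_F(q(\tau))<E_F(q(0))$ for every $\tau>0$.*

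*Proof.* Let $M=E_F(q(0))<\infty$, and let $z(0)$ attain it. Let $z$ evolve with the same schedule as $q$, and put $y=q-z$. Lemma 1 gives $0\le y(\tau)\le M\mathbf 1$ and $\delta_{z(\tau)}\ge0$. Hence $E_F(q(\tau))\le M$. The same argument applies from any starting time, which proves monotonicity.

Suppose that $M>0$ and $E_F(q(\tau))=M$ on an interval $[0,\tau_1]$ with $\tau_1>0$. Then $J(\tau)=\{i:y_i(\tau)=M\}$ is nonempty on this interval. By (5),

$$\dot y_i=m_i\big((Fq-Fz)_i-y_i\big)\le M-y_i,$$

so a coordinate that is below $M$ stays below $M$. Thus $J(\tau)$ can only shrink, and it equals a fixed set $J$ on some open subinterval. At almost every time in that subinterval, $0=\dot y_i=m_i(\delta_q-\delta_z)_i$ for all $i\in J$. Fix such a time. Then

$$(\delta_q)_i=(\delta_z)_i\ge0\qquad\text{for all } i\in J. \tag{7}$$

Let $M'=\max_{i\notin J}y_i<M$, with $M'=0$ if $J$ contains every coordinate. Define $z'=\max(z,\,q-M'\mathbf 1)$. For $i\notin J$, monotonicity gives

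$$(Fz')_i\ge(Fz)_i\ge z_i=z'_i.$$

For $i\in J$, monotonicity and (7) give

$$(Fz')_i\ge(Fq)_i-M'\ge q_i-M'=z'_i.$$

So $\delta_{z'}\ge0$, $z'\le q$, and $\|q-z'\|\le M'$. This contradicts $E_F(q)=M$. □

Theorem 1 gives no rate, and $E_F$ can decrease very slowly. The negative Bellman errors themselves, however, vanish on average *uniformly* over all maps and schedules.

**Corollary 1** (Uniform Removal of Negative Errors)**.** *For every $\theta>0$ there is an integer $L_\theta\ge1$, depending only on $\theta$, $n$, and $\mu$, with the following property. Suppose that a flow of a Bellman-type map satisfies $E_F(q(0))\le b$ and $\|\delta_{q(\tau)}\|\le b$ for all $\tau\ge0$. Then, for every integer $L\ge L_\theta$,*

$$\int_0^L\|\delta_{q(\tau)}^-\|\,d\tau\le\theta bL. \tag{8}$$

*Proof.* The case $b=0$ is trivial. Otherwise, replace $F$ by $x\mapsto(F(q(0)+bx)-q(0))/b$. We may thus assume that $q(0)=0$ and $b=1$. Let $\mathcal X$ be the set of all pairs $(F,q(\cdot))$ that satisfy these normalized hypotheses, with the metrizable topology of locally uniform convergence.

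The function $e(F,q)=E_F(0)$ is lower semicontinuous, because a limit of feasible points in (6) is feasible for the limiting map. All maps and paths in $\mathcal X$ are 1-Lipschitz, with $\|F(0)\|\le1$. A limit of flows is a flow, as we see by taking a weak-* limit of the schedules in $q(\tau)=\int_0^\tau m\odot\delta_q$. By the Arzelà–Ascoli theorem, $\mathcal X$ is compact.

Define the shift

$$\Theta(F,q)=\big(F(\cdot+q(1))-q(1),\ \ q(1+\cdot)-q(1)\big).$$

It is continuous, and $e(\Theta(F,q))=E_F(q(1))$. By Theorem 1, $\Theta$ maps $\mathcal X$ into itself and $e\circ\Theta\le e$, with strict inequality wherever $e>0$. The function $\phi(F,q)=\int_0^1\|\delta_q^-\|$ is continuous. By Lemma 1(b), it vanishes wherever $e=0$.

If the corollary fails, there are $x_k\in\mathcal X$ and $L_k\to\infty$ such that the average of $\phi$ over $x_k,\Theta x_k,\dots,\Theta^{L_k-1}x_k$ exceeds $\theta$. A subsequential weak limit of the corresponding empirical measures is a $\Theta$-invariant probability measure under which $\phi$ has mean at least $\theta$. By invariance, the bounded measurable functions $e$ and $e\circ\Theta$ have the same mean. Hence $e=0$, and so $\phi=0$, almost everywhere. This is a contradiction. □

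To apply the corollary to an MDP, choose $\sigma\in\{-1,1\}$ with $\sigma u=|u|$. If $q$ follows the mean updates with $\bar r$ fixed, then $\sigma q$ is a flow of $F(x)=\sigma(T(\sigma x)-\bar r\mathbf 1)$, and its Bellman error is $\sigma\delta_{q,\bar r}$. Let $q^*\in\mathcal Q$ be nearest to $q$. The vector $\sigma q^*-\rho(q)\mathbf 1$ lies below $\sigma q$ and has Bellman error $|u|\mathbf 1\ge0$. Therefore

$$E_F(\sigma q)\le2\rho(q). \tag{9}$$

Corollary 1 then controls $(\sigma\delta_{q,\bar r})^-$, the errors of the wrong sign.

## 4 CLOSING THE LOOP THROUGH THE REWARD RATE

We now let the reward-rate estimate move. The MDP enters through the following error bound, proved in Appendix A.

**Lemma 2** (Error bound)**.** *The set $\mathcal Q$ is compact modulo constants, and there is $K>0$ such that $\rho(q)\le K\|\delta_{q,g_*}\|$ for all $q$.*

The constants in the rest of this section depend only on $n$, $\mu$, and $K$.

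**Lemma 3** (Fixed reward rate)**.** *There is an integer $h\ge1$ such that every solution of $\dot q=m\odot\delta_{q,\bar r}$ with constant $\bar r$ satisfies, with $\rho_0=\rho(q(0))$,*

$$\rho(q(\tau))\le2^{-\lfloor\tau/h\rfloor}\rho_0+3h|u|, \tag{10}$$

$$\sigma\big(q_i(\tau)-q_i(0)\big)\ge\mu|u|\tau-2\rho_0\qquad\text{for every } i. \tag{11}$$

*Proof.* First let $u=0$. Elements of $\mathcal Q$ are constant flows, so $\rho(q(\tau))$ is nonincreasing by Lemma 1(a). By (3) and (9), Corollary 1 applies with $b=2\rho_0$ for both signs $\sigma$. Take $\theta=1/(8K)$ and $h=L_\theta$. Then

$$\rho(q(h))\le\frac Kh\int_0^h\|\delta_{q,g_*}\|\,d\tau\le4K\theta\rho_0=\rho_0/2.$$

For general $u$, use Lemma 1(a), with $a=u$, to compare $q$ with the flow that has reward rate $g_*$ and the same starting point and schedule. This gives $\rho(q(h))\le\rho_0/2+h|u|$, and $\rho(q(\tau))\le\rho_0+h|u|$ for $\tau\le h$. Iterating proves (10). Comparing $q$ instead with the element of $\mathcal Q$ nearest to $q(0)$ proves (11). □

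Fix a nonempty set $B$ of pairs. A *closed-loop flow* is a solution of

$$\dot q=m\odot\delta_{q,\bar r},\qquad \dot{\bar r}=\eta\,c(\tau)^\top\delta_{q,\bar r}, \tag{12}$$

where $c(\tau)\ge0$ is measurable, has total weight at most one, and puts weight at least $\mu$ on the pairs that maximize $q(\tau)$ over $B$. For Differential Q-learning, $B$ can be a single pair. For R-learning, it is the set of pairs at one state. Allowing arbitrary $c$ covers rapid switching between tied greedy actions.

We combine the two errors into

$$W(q,\bar r)\stackrel{\text{def}}{=}\max\Big\{|u|,\ \frac{\rho(q)}{12h}\Big\}. \tag{13}$$

**Proposition 1.** *There are an integer $L\ge1$ and $\eta_*\in(0,1/4)$ such that every closed-loop flow on $[0,L]$ with $0\le\eta\le\eta_*$ has the following properties. Let $W_0$ be the initial value of $W$, and let $G=\int_0^Lc^\top\delta_{q,\bar r}\,d\tau$. Then*

*(a) $\rho(q(L))/(12h)\le W_0/2$;*

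*(b) $\eta|G|\le W_0/8$;*

*(c) if $|u(0)|\ge W_0/2>0$, then $\operatorname{sign}(u(0))\,G\ge W_0$.*

*Proof.* Let $\theta=\mu^2/(124h)$, and choose an integer $L\ge\max\{L_\theta,108h/\mu^2\}$. Put $\Lambda=25h\,e^{25hL}$ and $\eta_*=1/(3L^3\Lambda)$. Write $\delta(\tau)$ for the Bellman error along the flow.

By (3), $|\dot W|\le\|\delta\|\le25hW$. Hence $\|\delta\|\le\Lambda W_0$ on $[0,L]$, and

$$|\bar r(\tau)-\bar r(0)|\le\eta L\Lambda W_0\le W_0/(3L^2).$$

This proves (b).

Let $\tilde q$ start at $q(0)$ and use the same schedule, extended arbitrarily beyond $L$, with the reward rate fixed at $\bar r(0)$. Let $\tilde\delta$ be its Bellman error. By Lemma 1(a), on $[0,L]$,

$$\|q-\tilde q\|\le W_0/(3L),\qquad\|\delta-\tilde\delta\|\le W_0/L. \tag{14}$$

Since $\rho_0\le12hW_0$ and $L\ge3h$, (10) and (14) give $\rho(q(L))\le(\tfrac32h+3h+1)W_0\le6hW_0$. This proves (a).

For (c), let $\sigma=\operatorname{sign}(u(0))$. By (3) and (10), $\|\tilde\delta\|\le31hW_0$ at all times. By (9), Corollary 1 applies with $b=31hW_0$. Together with (14), it gives

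$$\int_0^L\|(\sigma\delta)^-\|\,d\tau\le\big(\mu^2L/4+1\big)W_0. \tag{15}$$

Let $v(\tau)=\max_{i\in B}q_i(\tau)$. At almost every time, each maximizing pair has $\dot v=m_i\delta_i$, and hence $(\sigma\delta_i)^+\ge(\sigma\dot v)^+$. The conditions on $c$ therefore imply

$$\sigma\,c^\top\delta\ge\mu\,\sigma\dot v-\|(\sigma\delta)^-\|. \tag{16}$$

By (11) and (14), $\sigma(v(L)-v(0))\ge(\mu L/2-24h-1)W_0$. Integrating (16) and using (15), we obtain

$$\sigma G\ge\big(\mu^2L/4-24h-2\big)W_0\ge W_0.\qquad\square$$

Because $u(L)=u(0)-\eta G$, the three properties show that $W$ contracts by a factor of at most $1-\eta$ over each interval of length $L$. We state them separately because they remain informative at $\eta=0$.

## 5 CONVERGENCE OF THE SAMPLED ALGORITHMS

We now return to the updates (4). Let $\tau_t=\sum_{k<t}\alpha_k$. We say that a set $\mathcal K$ of steps has *share at least $\mu$* if

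$$\liminf_{a\to\infty}\sum_{t\in\mathcal K:\ a\le\tau_t<a+x}\alpha_t\ \ge\ \mu x\qquad\text{for every } x>0.$$

**Assumption 1** (Step sizes)**.** The sequence $\eta_t>0$ is deterministic and nonincreasing, with limit $\eta_\infty$. Almost surely, $\sum_t\alpha_t^2<\infty$ and $\sum_t\eta_t\alpha_t=\infty$.

**Assumption 2** (Coverage)**.** There are $\mu>0$ and a nonempty set $B$ of pairs such that, almost surely, the following sets have share at least $\mu$:

1. $\{t:I_t=i\}$, for every pair $i$;
2. $\{t:\chi_t=1\text{ and }I_t\in\arg\max_{i\in B}Q_t(i)\}$.

For Differential Q-learning, the second condition follows from the first. For R-learning, it asks that greedy actions keep being selected in at least one state. The update frequencies need not be equal or known, and they need not converge.

**Theorem 2** (Convergence without Local Clocks)**.** *For every weakly communicating MDP and every $\mu\in(0,1]$ there is $\eta_*>0$ such that, under Assumptions 1 and 2 with $\eta_\infty\le\eta_*$, the updates (4) satisfy*

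$$\bar R_t\to g_*\qquad\text{and}\qquad\rho(Q_t)\to0$$

*almost surely, from every initialization. In particular, if $\eta_t\to0$, the conclusion holds for every such MDP and every $\mu$.*

Appendix B contains the proof. It also verifies Assumption 2 for the usual online implementation: a single $\varepsilon$-greedy trajectory in a communicating MDP, with a deterministic nonincreasing step size. The next theorem, proved in Appendix C, shows that even this implementation admits no universal positive threshold.

**Theorem 3** (Every Positive Limit Can Fail)**.** *Fix $\varepsilon\in(0,1]$. Let $\alpha_t$ and $\eta_t$ be deterministic nonincreasing sequences that satisfy Assumption 1 and $\alpha_0(1+\eta_0)<1$. If $\eta_\infty>0$, there is a communicating MDP with two actions on which, for Lebesgue-almost every $(Q_0,\bar R_0)$, both $\varepsilon$-greedy R-learning and $\varepsilon$-greedy Differential Q-learning converge with probability zero.*

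Combining the two theorems gives an exact condition.

**Corollary 2.** *Fix $\varepsilon\in(0,1]$ and deterministic nonincreasing sequences $\alpha_t,\eta_t$ that satisfy Assumption 1 and $\alpha_0(1+\eta_0)<1$. Then $\varepsilon$-greedy R-learning converges almost surely, on every communicating MDP and from every initialization, if and only if $\eta_t\to0$. The same holds for $\varepsilon$-greedy Differential Q-learning.*

The ratio may vanish arbitrarily slowly. For example, $\alpha_t=(t+3)^{-2/3}$ and $\eta_t=1/\log(t+3)$ work on every communicating MDP.

A coverage condition is also needed. In the discounted case, it suffices that every pair receive infinite total step size. Appendix C.3 shows that Theorem 2 is false under that weaker requirement.

## 6 RELATED WORKS

Schwartz (1993) introduced R-learning, Singh (1994) proposed variants, and Mahadevan (1996) studied it empirically. Abounadi, Bertsekas & Borkar (2001) proved convergence of two other algorithms, RVI Q-learning and SSP Q-learning. The latter follows Bertsekas (1998) in adjusting the reward rate slowly, so that idea is not new. It relies on a state that is recurrent under all policies, which turns the value update into a contraction. No such contraction is available here.

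Wan, Naik & Sutton (2021) introduced and analyzed Differential Q-learning, and Wan, Yu & Sutton (2024) treated weakly communicating MDPs. These analyses use conditions of the kind introduced by Borkar (1998), under which the limiting update rates are equal. They allow any constant $\eta$, and Theorem 3 shows that this freedom is lost without local clocks. The finite-time analyses of Chen (2025) and Chen et al. (2026) also normalize asynchronous updates by visit counts.

The closest results without local clocks concern prediction. Blaser, Wang & Zhang (2026) prove convergence of on-policy differential TD and give sufficient conditions in the off-policy case. Antrobius & Zhang (2026) show that differential TD can diverge. Theorem 3 is a control counterpart of their result, in which the algorithm's own behavior produces the harmful frequencies. Theorem 2 covers control, adaptive frequencies, and the discontinuous reward-rate update of R-learning.

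The sign argument was suggested by Sharifnassab & Sutton (2026), who also observe that nonnegative Bellman errors remain nonnegative in discounted prediction. Several of our tools are classical. Following a shrinking set of extreme coordinates is a device from the study of nonexpansive iterations (Tseng, Bertsekas & Tsitsiklis 1990; Borkar & Soumyanath 1997). Those results assume a fixed point, whereas $T-\bar r\mathbf 1$ has none when $\bar r\ne g_*$. Corollary 1 uses the Krylov–Bogolyubov construction of invariant measures. Appendix B combines the rescaling idea of Borkar & Meyn (2000) with the treatment of update rates as unknown inputs, as in Perkins & Leslie (2012).

## 7 DISCUSSION

Local clocks prevent an error in the reward rate from distorting the action values. We have shown that the distortion can instead be tolerated. With a fixed reward-rate estimate, the Bellman errors need not become small or equal, but those of the wrong sign vanish on average. A sufficiently slow reward-rate update therefore moves in the right direction, even if it uses only greedy actions.

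Our results have several limitations. The threshold $\eta_*$ comes from a compactness argument and is not explicit, and we give no finite-sample bound. The action values approach the solution set, but we do not claim that they approach a single point. Our analysis of R-learning needs the greedy test to precede the update, so it does not cover implementations that test afterward. Finally, the results are tabular.

A quantitative version of Corollary 1 would give an explicit threshold. Since Section 3 applies to all Bellman-type maps, the same approach may also be useful for average-reward games and robust MDPs.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## REFERENCES

Abounadi, J., Bertsekas, D., & Borkar, V. S. (2001). Learning algorithms for Markov decision processes with average cost. *SIAM Journal on Control and Optimization*, 40(3), 681–698.

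Antrobius, D., & Zhang, S. (2026). On the divergence of differential temporal difference learning without local clocks. *arXiv:2605.06874*.

Bertsekas, D. P. (1998). A new value iteration method for the average cost dynamic programming problem. *SIAM Journal on Control and Optimization*, 36(2), 742–759.

Blaser, E., Wang, J., & Zhang, S. (2026). Almost sure convergence of differential temporal difference learning for average reward Markov decision processes. *arXiv:2602.16629*.

Borkar, V. S. (1998). Asynchronous stochastic approximations. *SIAM Journal on Control and Optimization*, 36(3), 840–851.

Borkar, V. S., & Meyn, S. P. (2000). The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization*, 38(2), 447–469.

Borkar, V. S., & Soumyanath, K. (1997). An analog scheme for fixed point computation. I. Theory. *IEEE Transactions on Circuits and Systems I*, 44(4), 351–355.

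Chen, Z. (2025). Non-asymptotic guarantees for average-reward Q-learning with adaptive stepsizes. *arXiv preprint*.

Chen, Z., Chen, Z., Si, N., & Wang, S. (2026). Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. *arXiv:2601.21301*.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4), 263–265.

Mahadevan, S. (1996). Average reward reinforcement learning: Foundations, algorithms, and empirical results. *Machine Learning*, 22, 159–195.

Perkins, S., & Leslie, D. S. (2012). Asynchronous stochastic approximation with differential inclusions. *Stochastic Systems*, 2(2), 409–446.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Schwartz, A. (1993). A reinforcement learning method for maximizing undiscounted rewards. In *Proceedings of the Tenth International Conference on Machine Learning*, pp. 298–305.

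Sharifnassab, A., & Sutton, R. S. (2026). Tabular TD descends the absolute Bellman error. *arXiv:2612.31756*.

Singh, S. P. (1994). Reinforcement learning algorithms for average-payoff Markovian decision processes. In *Proceedings of the Twelfth National Conference on Artificial Intelligence*, pp. 700–705.

Tseng, P., Bertsekas, D. P., & Tsitsiklis, J. N. (1990). Partially asynchronous, parallel algorithms for network flow and other problems. *SIAM Journal on Control and Optimization*, 28(3), 678–710.

Wan, Y., Naik, A., & Sutton, R. S. (2021). Learning and planning in average-reward Markov decision processes. In *Proceedings of the 38th International Conference on Machine Learning*, pp. 10653–10662.

Wan, Y., Yu, H., & Sutton, R. S. (2024). On convergence of average-reward Q-learning in weakly communicating Markov decision processes. *arXiv:2408.16262*.

## APPENDIX

## A PROOF OF THE ERROR BOUND

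*Proof of Lemma 2.* Let $T_0$ be $T$ with zero rewards, and let $\operatorname{sp}(q)=\max_iq_i-\min_iq_i$.

Suppose that $T_0q=q$, and put $v(s)=\max_aq_{(s,a)}$. The set of states that minimize $v$ is closed under every action. It therefore meets $\mathcal S_0$, and hence contains it. The set of states that maximize $v$ is closed under a greedy policy, so it also meets $\mathcal S_0$. Thus $v$ is constant, and so is $q$.

By positive homogeneity and compactness modulo constants, there is $K_0$ with $\operatorname{sp}(q)\le K_0\|T_0q-q\|$ for all $q$. Consequently,

$$\operatorname{sp}(q)\le K_0\big(\|\delta_{q,g_*}\|+\|r-g_*\mathbf 1\|\big).$$

This shows that the closed set $\mathcal Q$ is compact modulo constants. It also gives, for some $K_1$,

$$\rho(q)\le K_1\big(1+\|\delta_{q,g_*}\|\big). \tag{A.1}$$

For a deterministic policy $\pi$, let $C_\pi$ be the polyhedron of vectors $q$ for which $\pi$ is greedy. The map $q\mapsto\delta_{q,g_*}$ is affine on $C_\pi$. Hoffman's (1952) theorem states that the distance to the solution set of a feasible finite system of linear equations and inequalities is at most a constant times the largest violation. If $C_\pi$ meets $\mathcal Q$, this gives the desired bound on $C_\pi$.

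Otherwise, the minimum of $\|\delta_{q,g_*}\|$ over $C_\pi$ is positive, because it is the attained value of a linear program. Then (A.1) gives the desired bound on $C_\pi$. Finitely many sets $C_\pi$ cover $\mathbb R^n$. □

**Scaled rewards.** For $\lambda\in[0,1]$, the MDP with rewards $\lambda r$ has optimal rate $\lambda g_*$ and solution set $\lambda\mathcal Q+\mathbb R\mathbf 1$. Its distance function $\rho_\lambda(q)$ is jointly continuous in $(\lambda,q)$, since $\mathcal Q$ is compact modulo constants. Lemma 2 holds for it with the same $K$, by scaling when $\lambda>0$ and by continuity when $\lambda=0$. Hence Proposition 1 holds for all these MDPs with the same $h$, $L$, and $\eta_*$.

## B PROOFS OF THE CONVERGENCE RESULTS

We take $h$, $L$, and $\eta_*$ from Section 4. The symbol $C$ denotes a deterministic constant whose value may change between occurrences.

### B.1 Windows and noise

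Let $t_0=0$ and $t_{j+1}=\min\{t:\tau_t\ge\tau_{t_j}+L\}$. Window $j$ consists of the steps $t_j\le t<t_{j+1}$. Its total step size is at most $L+1$ and tends to $L$. Write $W_t=W(Q_t,\bar R_t)$, and define

$$Z_j=1+W_{t_j},\qquad G_j=\sum_{t_j\le t<t_{j+1}}\chi_t\alpha_t\hat\delta_t.$$

Lemma 2 gives $\operatorname{sp}(Q_t)\le C(1+W_t)$. Since rewards are bounded, $|\hat\delta_t|\le C(1+W_t)$ and $|W_{t+1}-W_t|\le C\alpha_t(1+W_t)$. Therefore, throughout window $j$,

$$1+W_t\le CZ_j,\qquad|\hat\delta_t|\le CZ_j. \tag{B.1}$$

Let $\xi_t=(\hat\delta_t-(\delta_{Q_t,\bar R_t})_{I_t})/Z_j$, where $j$ is the window containing $t$. Both $j$ and $Z_j$ are known before the transition at step $t$ is drawn. Thus $\xi_t$ is a bounded martingale difference. Because $\sum_t\alpha_t^2<\infty$, the series

$$\sum_t\alpha_t\chi_t\xi_t\qquad\text{and}\qquad\sum_{t:\,I_t=i}\alpha_t\xi_t\quad\text{for each } i \tag{B.2}$$

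converge almost surely. Fix a sample path on which they converge and Assumptions 1 and 2 hold.

### B.2 Limits of windows

Rescale window $j$ by placing the point

$$\big(Q_t-(\min_iQ_{t_j}(i))\mathbf 1,\ \bar R_t\big)\big/Z_j$$

at time $\tau_t-\tau_{t_j}$, and interpolate linearly.

**Lemma 4.** *Every infinite sequence of distinct windows has a subsequence along which $1/Z_j\to\lambda\in[0,1]$ and the rescaled paths converge uniformly on $[0,L]$. The limit is a closed-loop flow for rewards $\lambda r$ with $\eta=\eta_\infty$, and $G_j/Z_j$ converges to its integral $G$.*

*Proof.* By (B.1), the rescaled paths are uniformly bounded and uniformly Lipschitz. Choose a subsequence along which they and $1/Z_j$ converge. The rescaled Bellman errors then converge uniformly to those of the limit $(q,\bar r)$ under rewards $\lambda r$.

On the time interval of step $t$, define three indicators for each pair $i$. The first indicates that $I_t=i$. The second also requires $\chi_t=1$. The third further requires $i\in\arg\max_BQ_t$. Along a further subsequence, these functions have weak-* limits $m_i\ge c_i\ge c'_i\ge0$, with $\sum_im_i=1$.

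Assumption 2, applied to every subinterval, gives $m_i\ge\mu$ and $\sum_ic'_i\ge\mu$ almost everywhere. By uniform convergence, $c'_i$ vanishes almost everywhere on the open set of times at which $i\notin\arg\max_Bq$. Thus $m$ and $c$ satisfy the requirements of (12).

Now sum the updates (4) and divide by $Z_j$. The noise sums vanish uniformly by (B.2). Replacing $\eta_t$ by $\eta_\infty$ changes the result by $o(1)$, by (B.1). Each remaining sum is the integral of a weak-* convergent indicator times a uniformly convergent Bellman error. Passing to the limit gives the integral form of (12), as well as $G_j/Z_j\to G$. □

By the continuity established in Appendix A, $W_t/Z_j$ also converges uniformly to the value of $W$ along the limiting flow.

### B.3 Proof of Theorem 2

Write $W[j]$, $u[j]$, and $\eta[j]$ for the values at step $t_j$, and define

$$W'[j]=\max\Big\{\big|u[j]-\eta[j]G_j\big|,\ \frac{\rho(Q_{t_{j+1}})}{12h}\Big\}.$$

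This differs from $W[j+1]$ only because $\eta_t$ varies within the window. By (B.1),

$$W[j+1]\le W'[j]+\kappa_j(1+W[j]),\qquad\kappa_j=C\big(\eta[j]-\eta[j+1]\big), \tag{B.3}$$

and $\sum_j\kappa_j<\infty$. Fix $\varepsilon'>0$. We claim that, for all large $j$,

$$W'[j]\le\max\big\{(1-\eta[j]/2)\,W[j],\ 2\varepsilon'\big\}. \tag{B.4}$$

Otherwise, choose a subsequence of violating windows along which Lemma 4 applies and one of the following cases always holds. Note that $1-\eta[j]/2\ge3/4$ for large $j$.

*Case 1: $W[j]<\varepsilon'$.* Then $Z_j$ is bounded. Parts (a) and (b) of Proposition 1 give $W'[j]\le\frac98W[j]+o(1)$, which is eventually below $2\varepsilon'$.

*Case 2: $W[j]\ge\varepsilon'$ and $|u[j]|<W[j]/2$.* Then $Z_j=O(W[j])$. Parts (a) and (b) give $W'[j]\le(\frac58+o(1))W[j]$.

*Case 3: $W[j]\ge\varepsilon'$ and $|u[j]|\ge W[j]/2$.* Again $Z_j=O(W[j])$. For large $j$, part (c) gives $\operatorname{sign}(u[j])G_j\ge W[j]/2$, and part (b) gives $\eta[j]|G_j|\le|u[j]|$. Hence

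$$\big|u[j]-\eta[j]G_j\big|\le(1-\eta[j]/2)\,W[j].$$

By part (a), the other term in $W'[j]$ is at most $(\frac12+o(1))W[j]$.

Each case contradicts the violation, which proves (B.4).

By (B.3) and (B.4), the quantity $1+\max\{W[j],2\varepsilon'\}$ eventually grows by a factor of at most $1+\kappa_j$ per window. Thus $W[j]$ is bounded. For large $j$, the sequence $x_j=(W[j]-2\varepsilon')^+$ then satisfies

$$x_{j+1}\le(1-\eta[j]/2)\,x_j+\kappa_j\sup_k(1+W[k]).$$

Moreover, $(L+1)\sum_j\eta[j]\ge\sum_t\eta_t\alpha_t=\infty$. Therefore $x_j\to0$. Since $\varepsilon'$ was arbitrary, $W[j]\to0$.

Finally, every limit in Lemma 4 now starts at $W=0$, and it stays there because $|\dot W|\le25hW$. Hence the maximum of $W_t$ over window $j$ also tends to zero. □

### B.4 Coverage along a trajectory

Consider a single trajectory in a communicating MDP, with $\alpha_t$ deterministic and nonincreasing. Suppose that the conditional probability of each action is always bounded below by a positive constant, as it is under $\varepsilon$-greedy behavior. Take $B$ to be one pair for Differential Q-learning, and the pairs at one state for R-learning.

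Divide time into blocks of $\ell=|\mathcal S|$ steps. There is $p_0>0$ such that each of the events in Assumption 2 occurs in any given block with conditional probability at least $p_0$, whatever the earlier history. Fix one of these events, and let $X_k$ indicate that it occurs in block $k$. The martingale

$$\sum_k\alpha_{(k+1)\ell}\big(X_k-\mathbb E[X_k\mid\text{earlier blocks}]\big)$$

converges almost surely. In block $k$, the event receives step size at least $\alpha_{(k+1)\ell}X_k$. Also, $\ell\alpha_{(k+1)\ell}$ is at least the total step size of block $k+1$.

Over a late interval of total step size $x$, the event therefore receives at least $p_0x/\ell-o(1)$. Assumption 2 holds with $\mu=p_0/\ell$. With Theorems 2 and 3, this proves Corollary 2.

## C COUNTEREXAMPLES

### C.1 An MDP with an unstable solution

Let $\nu=1-\varepsilon/2$, the probability that an $\varepsilon$-greedy policy with two actions selects the unique greedy action. We will choose an integer $N\ge2$ and a number $\omega\in(0,1)$ below. Put $\beta=(1-\nu)/(\nu(N-1))\le1$.

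The MDP has states $0,1,2$ and $N$ further states, called leaves. Action $\mathsf a$ has reward $0$ and action $\mathsf b$ has reward $-1$. The transitions are as follows.

| State | Action $\mathsf a$ | Action $\mathsf b$ |
|---|---|---|
| $0$ | stay | move to a uniformly random leaf with probability $\omega$, otherwise stay |
| $1$ | move to $0$ | move to $0$ |
| $2$ | move to $1$ with probability $\beta$, otherwise stay | move to $0$ |
| leaf | move to $2$ | move to $2$ |

The MDP is communicating and $g_*=0$. For any solution $q$, the function $v(s)=\max_aq_{(s,a)}$ is at least $v(0)$, because repeating $\mathsf a$ leads to state $0$. At a maximizer of $v$, only $\mathsf a$ can be greedy, so state $0$ is also a maximizer. Hence $\mathcal Q=q^*+\mathbb R\mathbf 1$, where $q^*_{(s,\mathsf a)}=0$ and $q^*_{(s,\mathsf b)}=-1$.

Near $\mathcal Q$, either algorithm agrees with a *linear algorithm* that always treats $\mathsf a$ as the greedy action. Its flag is a fixed function $\chi(s,a)$. Its behavior policy $\pi$ selects $\mathsf a$ with probability $\nu$, and its stationary state distribution satisfies

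$$d(\text{leaf})=d(1)=b,\qquad d(2)=\frac{(N-1)b}{1-\nu},\qquad\text{where } b=\frac{d(0)(1-\nu)\omega}{N}.$$

With $e=q-q^*$, its limiting mean dynamics are

$$\dot e(s,a)=d(s)\pi(a)\Big[\sum_{s'}p(s'|s,a)\,e(s',\mathsf a)-e(s,a)-\bar r\Big],\qquad\dot{\bar r}=\eta_\infty\sum_{s,a}\chi(s,a)\,\dot e(s,a). \tag{C.1}$$

Let $\bar A$ be the matrix of this system.

**Lemma 5.** *If $\eta_\infty>0$, there are $N$ and $\omega$ such that $\bar A$ has an eigenvalue with positive real part for both algorithms.*

*Proof.* We seek an eigenvalue $b\zeta$ with $\operatorname{Re}\zeta>0$, and an eigenvector with $e(0,\mathsf a)=1$. The equation for $(0,\mathsf a)$ gives $\bar r=-b\zeta/(\nu d(0))$. The other equations for $e$ are triangular and determine $e$ as a holomorphic function of $\zeta$.

Let $\omega\to0$ with $N$ fixed. Then $b\to0$, $d(0)\to1$, and $\bar r\to0$. Writing $f_x=x/(\zeta+x)$, the entries of $e$ have the following locally uniform limits.

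| State | $e(\cdot,\mathsf a)$ | $e(\cdot,\mathsf b)$ |
|---|---|---|
| $0$ | $1$ | $1$ |
| $1$ | $f_\nu$ | $f_{1-\nu}$ |
| $2$ | $f_1f_\nu$ | $f_{N-1}$ |
| leaf | $f_\nu f_1f_\nu$ | $f_{1-\nu}f_1f_\nu$ |

The last equation of (C.1) requires

$$\sum_{s,a}\chi(s,a)e(s,a)-\bar r/\eta_\infty=0. \tag{C.2}$$

For R-learning, the limit of the left-hand side is the sum of the $\mathsf a$ column, with the leaf row counted $N$ times. For Differential Q-learning, it is the sum of both columns. Substitute $\zeta=N^{1/3}w$ and let $N\to\infty$. On $\operatorname{Re}w>0$, the two sums converge locally uniformly to

$$1+\nu^2/w^3\qquad\text{and}\qquad3+\nu/w^3.$$

Each has a zero with argument $\pi/3$. By Hurwitz's theorem, both sums have zeros in the right half-plane when $N$ is large. Fix such an $N$. A second application of Hurwitz's theorem gives a solution of (C.2) in the right half-plane, for both algorithms, when $\omega$ is small. □

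### C.2 Proof of Theorem 3

Use the MDP of Lemma 5. Generate exploration and transitions from an i.i.d. sequence $(U_t)$ that does not depend on the initialization.

Given the updated pair $i$, the bootstrapped pair $i'$, and the flag, one step of (4) is an affine map of $(Q_t,\bar R_t)$. Its determinant is

$$1+\alpha_t\big(\mathbb 1(i'=i)-1-\eta_t\chi_t\big)\ge1-\alpha_0(1+\eta_0)>0.$$

Thus every step is invertible.

Consider the linear algorithm, started at a step $k$ in a state $s$. Every sampled TD error vanishes at $(q^*,0)$. The error $x_t=(Q_t-q^*,\bar R_t)$ therefore satisfies a homogeneous recursion $x_{t+1}=x_t+\alpha_tA_tx_t$, in which $A_t$ does not depend on $x_t$. This recursion fixes $(\mathbf 1,0)$, so it acts on the quotient space $X$ modulo that vector. Convergence means $x_t\to0$ in $X$. The eigenvalue of Lemma 5 is nonzero and remains an eigenvalue on $X$.

The transitions of the linear algorithm form a finite irreducible Markov chain. For any function $f$ of the transition, with stationary mean $\bar f$, the series $\sum_t\alpha_t(f_t-\bar f)$ converges almost surely. Indeed, the Poisson equation writes $f_t-\bar f$ as a bounded martingale difference plus a telescoping term, and $\alpha_t$ is monotone and square-summable. The limiting argument of Lemma 4, now with constant rates, shows that the product of the update matrices over window $j$ converges almost surely to $M=\exp(L\bar A)$.

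On $X$, the matrix $M$ has spectral radius greater than one. Choose an invariant splitting $X=X_1\oplus X_2$ with $X_1\ne\{0\}$, and norms on the two parts, such that

$$\|Mx_1\|\ge a_1\|x_1\|,\qquad\|Mx_2\|\le a_2\|x_2\|,\qquad a_1>\max(1,a_2).$$

All matrices sufficiently close to $M$ preserve the cone $\|x_1\|\ge\|x_2\|$, and on this cone they expand $\|x_1\|$ by at least a fixed factor greater than one. Since the earlier steps are invertible, some value of $x_k$ produces an unbounded sequence. Hence, almost surely, the values of $x_k$ from which the linear algorithm converges form a proper linear subspace $V_{k,s}$.

Fix a realization of $(U_t)$ for which this holds for all $k$ and $s$. If the original algorithm converges, then $\mathsf a$ is the unique greedy action in every state from some step $k$ onward. From that step, the algorithm coincides with the linear algorithm, so $x_k\in V_{k,s}$ for some $s$. But $x_k$ is the image of $x_0$ under one of finitely many invertible affine maps.

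The initializations that lead to convergence therefore lie in a countable union of proper affine subspaces, which has Lebesgue measure zero. Fubini's theorem completes the proof. □

### C.3 Infinite total step size is not enough

Consider three states with one action and zero rewards, in which every state moves to state $0$. The two algorithms coincide. Fix a constant $\eta\in(0,1/4)$ and nonincreasing step sizes satisfying Assumption 1. Initialize with $Q(1)+Q(2)\ne0$ and $\bar R=\eta(Q(0)+Q(1)+Q(2))$. The updates preserve the latter identity.

Updating only state $0$ drives $\bar R$ to zero, and so drives $Q(0)$ to $-Q(1)-Q(2)$. Alternating between states $1$ and $2$ is an asynchronous contraction with modulus $2\eta$. It drives both values to $(1-\eta)Q(0)/(1+2\eta)$.

Two sufficiently long phases of these kinds multiply $Q(1)+Q(2)$ by a factor arbitrarily close to

$$-\frac{2(1-\eta)}{1+2\eta}<-1.$$

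Repeating them gives every state infinite total step size, while $\rho(Q_t)$ is unbounded. This happens for arbitrarily small $\eta$ on one fixed MDP, so Assumption 2 cannot be replaced by that requirement.
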